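# A SHORT CONVERGENCE PROOF FOR DIRECT SEARCH ON IMPLICITLY DISCRETE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of Vicente's theorem on direct search with trial points projected onto an unknown discrete set. The theorem assumes a bounded level set and suitably dense polling directions, and it yields an inner and an outer limiting step size. We obtain both from a single subsequence, formed by the iterations at which the step size is increased and then immediately decreased. No bounds on the whole sequence of step sizes are needed.

The original algorithm does not say by how much the step size changes, and the theorem is false if the changes are arbitrary. We assume that increase factors are bounded and that all factors stay away from one. A remark covers every other update rule for which the original argument is valid.

**Keywords:** Derivative-free optimization, direct search, discrete sets, nearest points, step size.

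**AMS Subject Classification (2020):** 90C56, 90C10.

## 1. The implicitly discrete problem

A black box may round its input before evaluating it, in a way that the user does not know in advance. Vicente [6] modeled this situation by the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\cap\mathcal L, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $\Omega\subset\mathbb R^n$, and the hidden set $\mathcal L\subset\mathbb R^n$ has three properties:

(L1) $\mathcal L$ is discrete.

(L2) $\mathcal L$ is closed.

(L3) $\rho:=\sup_{y\in\mathbb R^n}\operatorname{dist}(y,\mathcal L)$ is finite.

By L1 and L2, a bounded set contains only finitely many points of $\mathcal L$. As in [6], rounding is orthogonal projection: $P(y)$ is a point of $\mathcal L$ nearest to $y$ in the Euclidean norm, with ties broken in any way.

We need one classical fact about nearest points, familiar from Voronoi cells and from best approximation (cf. Stechkin [5]):

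(V) *If $P(y)=p$ and $z=p+t(y-p)$ with $0\le t<1$, then $P\equiv p$ in a neighborhood of $z$.*

Indeed, for $q\in\mathcal L\setminus\{p\}$, the affine function $w\mapsto\|w-q\|^2-\|w-p\|^2$ is positive at $p$ and nonnegative at $y$, hence positive at $z$. Since $\mathcal L\setminus\{p\}$ is closed, $\|z-p\|<\operatorname{dist}(z,\mathcal L\setminus\{p\})$, and this strict inequality persists near $z$.

## 2. The direct search method

We recall the method of [6], giving names to its three kinds of iteration. Let $f_\Omega$ equal $f$ on $\Omega$ and $+\infty$ elsewhere.

**Algorithm 2.1 (Vicente [6]).**

**Step 0 (initialization):** Choose $x_0\in\Omega\cap\mathcal L$, $\alpha_0>0$, and $c\in(0,1)$. Then perform the following for $k=0,1,\dots$

**Step 1 (polling):** Choose a nonempty set of directions $D_k$. For each $d\in D_k$ in turn, compute $q=P(x_k+\alpha_kd)$.

- *Expansion.* If $\|q-x_k\|\le c\,\alpha_k$, record $e_k=d$ and end the iteration with $x_{k+1}=x_k$ and $\alpha_{k+1}>\alpha_k$.
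- *Success.* Otherwise, if $f_\Omega(q)<f(x_k)$, end the iteration with $x_{k+1}=q$ and $\alpha_{k+1}\ge\alpha_k$.

**Step 2 (contraction):** If no direction ended the iteration, take $x_{k+1}=x_k$ and $0<\alpha_{k+1}<\alpha_k$.

The assumptions on the directions are those of [6]. A set is called dense in the unit sphere if its closure contains that sphere.

(D1) Every direction in every $D_k$ has norm at least $1$.

(D2) If $\alpha_k\to0$ along a subsequence, then $\alpha_kd_k\to0$ along it, for any choice of $d_k\in D_k$.

(D3) If $\alpha_k$ has a finite positive limit along a subsequence $K$, then $\bigcup_{k\in K}D_k$ is dense in the unit sphere.

In [6] the step size is only said to increase or decrease, although the experiments there use constant factors. Multiplicative updates are customary in direct search [3, 4], and we allow the factors to vary:

(U) There are constants $0<\beta<1<\gamma_1\le\gamma_2$ such that $\gamma_1\alpha_k\le\alpha_{k+1}\le\gamma_2\alpha_k$ at expansions and $\alpha_{k+1}\le\beta\alpha_k$ at contractions.

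Section 4 shows that the theorem fails if any one of these three inequalities is omitted.

## 3. Analysis of the method

The following is Theorem 3.1 of [6], with all of its conclusions and with the update rule made explicit.

**Theorem 3.1.** *Apply Algorithm 2.1 to problem (1) under L1–L3, D1–D3, and U, and suppose that $L(x_0)=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded. Then there are a point $x_*\in\Omega\cap\mathcal L$, numbers $0<\alpha_{in}<\alpha_{out}$, and subsequences $K_{in}$ and $K_{out}$ with the following properties.*

*Along $K_{out}$, one has $\alpha_k\to\alpha_{out}$, the union of the sets $D_k$ is dense in the unit sphere, and*

$$f_\Omega(P(x_*+\alpha_kd))\ \ge\ f(x_*)\qquad\forall d\in D_k,\ \forall k\in K_{out}. \tag{2}$$

*Along $K_{in}$, one has $\alpha_k\to\alpha_{in}$, and there are $v_k\in D_k$ with $\|v_k\|\ge1$, $\|v_k\|\to1$, and*

$$\|P(x_*+\alpha_kv_k)-x_*\|\ \le\ c\,\alpha_{in}\qquad\forall k\in K_{in}. \tag{3}$$

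**Proof:** The iterates lie in the finite set $\Omega\cap\mathcal L\cap L(x_0)$ and each success lowers $f$, so $x_k$ is eventually a fixed point $x_*$. Discard the earlier iterations and place the origin at $x_*$. Only expansions and contractions remain.

At an expansion, D1 and L3 give $\alpha_k\le\|\alpha_ke_k\|\le\rho+c\,\alpha_k$. At a contraction no poll point projects to $0$, whereas $P\equiv0$ near $0$ by V. By D2, therefore, no subsequence of contractions has $\alpha_k\to0$. Thus, for $b=\rho/(1-c)$ and some $a>0$,

$$\alpha_k\le b\ \text{ at expansions},\qquad \alpha_k\ge a\ \text{ at contractions}. \tag{4}$$

By U and (4), neither kind of iteration can continue forever without interruption. Hence *there are infinitely many expansions $k$ for which $k+1$ is a contraction*. For these $k$, the triple $(\alpha_k,\alpha_{k+1},P(\alpha_ke_k))$ is bounded, so its last entry takes finitely many values. Along a subsequence $K$ of them,

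$$\alpha_k\to\alpha_{in},\qquad\alpha_{k+1}\to\alpha_{out},\qquad P(\alpha_ke_k)=p\ \text{ is constant}.$$

Taking limits in U, (4), and the expansion test gives

$$\alpha_{in}\ge a/\gamma_2>0,\qquad\alpha_{out}\ge\gamma_1\alpha_{in}>\alpha_{in},\qquad\|p\|\le c\,\alpha_{in}.$$

The indices in $K_{out}=\{k+1:k\in K\}$ are contractions, so (2) holds, and D3 gives the density.

For (3), it suffices to find $v_k\in D_k$ with $P(\alpha_kv_k)=p$ and $\|v_k\|\to1$ along a subsequence $K_{in}$ of $K$. If $\|\alpha_ke_k\|\le\alpha_{in}$ for all $k\in K$, take $v_k=e_k$, since $1\le\|e_k\|\le\alpha_{in}/\alpha_k\to1$. Otherwise, some point $y$ with $\|y\|>\alpha_{in}>\|p\|$ projects to $p$. The open segment from $p$ to $y$ then contains a point $\alpha_{in}u$ with $\|u\|=1$, and $P\equiv p$ near that point by V. Applying D3 to the tails of $K$, choose $v_k\in D_k$ with $v_k\to u$ along a subsequence of $K$. Then $P(\alpha_kv_k)=p$ on a tail of this subsequence, which we take as $K_{in}$. ■

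The stabilization of the iterates and the two observations behind (4) come from [6], which contains the only earlier proof known to us. That proof goes on to bound the whole sequence $\{\alpha_k\}$ from above and away from zero, each time by contradiction through nested subsequences. It then asserts the existence of two subsequences with strictly ordered limits. Beyond a reference to D1 and D3, it gives no argument for $\|v_k\|\to1$ or for replacing $c\,\alpha_k$ by $c\,\alpha_{in}$.

Pairing an expansion with the contraction that follows it removes both global bounds. One extraction then supplies the two limits, their strict order, and the constant in (3). The last paragraph of the proof serves only to obtain $\|v_k\|\to1$.

**Remark 3.2 (other update rules).** The theorem also holds with U replaced by the following three conditions on the run.

(i) Expansions from a bounded set of step sizes produce a bounded set of step sizes.

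(ii) Contractions from step sizes bounded away from zero produce step sizes bounded away from zero.

(iii) The sequence $\{\alpha_k\}$ does not converge to a positive number.

The two global bounds claimed in [6] imply (i) and (ii), and the conclusion $\alpha_{in}<\alpha_{out}$ implies (iii). These conditions therefore cover every reading of the algorithm for which that proof is valid.

To prove this variant, note that (4) did not use U. By (4), (i), and (ii), every expansion ends below a fixed constant and every contraction ends above a fixed positive constant. Together with (iii), this gives

$$0<\alpha_{in}:=\liminf\alpha_k<\alpha_{out}:=\limsup\alpha_k<\infty.$$

Each late term thus lies between the two ends of a finite maximal monotone stretch of the sequence. The lower end is an expansion and the upper end is a contraction. Hence $\alpha_k\to\alpha_{in}$ along a subsequence $K$ of expansions, and $\alpha_k\to\alpha_{out}$ along a subsequence $K_{out}$ of contractions. Refine $K$ so that $P(\alpha_ke_k)=p$ is constant. Then $\|p\|\le c\,\alpha_{in}$, and the proof ends as before.

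## 4. One-dimensional illustrations

The examples below explain the form of the statement and are not needed for its proof. Take $\mathcal L=\mathbb Z$, $\Omega=\mathbb R$, $f(x)=x^2$, $x_0=0$, $c=1/2$, and $D_k=\{1,-1\}$. Conditions L1–L3 and D1–D3 hold, and no iteration is a success. Iteration $k$ is an expansion if $\alpha_k<1/2$. It is a contraction if $\alpha_k>1/2$, since then $m=|P(\pm\alpha_k)|\ge1$ and $\alpha_k\le m+1/2<2m$.

*The updates cannot be arbitrary.* The algorithm admits each of the step size sequences

$$\alpha_k=\tfrac12-2^{-k-2},\qquad(\alpha_k)=\left(\tfrac14,1,\tfrac14,2,\tfrac14,3,\dots\right),\qquad\alpha_k=1+2^{-k}.$$

Each violates just one inequality of U, namely the one involving $\gamma_1$, $\gamma_2$, and $\beta$, respectively. Each has a single finite cluster point, so no pair $\alpha_{in}<\alpha_{out}$ exists.

*The global lower bound is not needed.* Start from $\alpha_0=2/3$, double the step size at expansions, and multiply it by $2^{-j}$ at the $j$-th contraction. Condition U holds and Theorem 3.1 applies, although $\liminf\alpha_k=0$.

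*The directions in (3) may have to differ from the recorded ones.* Poll the directions $2,1,-1$ in this order, and let $\alpha_k$ alternate between $1/5$ and $4/5$. All the hypotheses hold, but $e_k=2$ at every expansion. Thus $\|v_k\|\to1$ must refer to the existentially quantified directions in the theorem, and not to the recorded directions, which [6] also denotes by $v_k$.

## 5. Discussion and open issues

The proof uses the projection only through the bound $\|y-P(y)\|\le\rho$ and property V, so it applies to any projection onto $\mathcal L$ with bounded displacement that satisfies V. For all conclusions except $\|v_k\|\to1$, property V can be weakened to $P\equiv x_*$ near $x_*$. When the discrete structure is known to the solver, it can instead be built into the mesh, as Audet, Le Digabel, and Tribes [2] do for granular variables.

Two questions are not addressed here.

- Can D3 be replaced by a probabilistic condition suited to small random polling sets? Our proof invokes it only for $K_{out}$ and for the tails of $K$.
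- Theorem 3.1 does not control all the points of $\mathcal L$ between the inner and outer radii, as Vicente points out. Could the covering step of Audet, Bouchet, and Bourdin [1] be adapted to reach them at low cost?

## References

[1] C. Audet, P.-Y. Bouchet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097, 2024.

[2] C. Audet, S. Le Digabel, and C. Tribes, *The mesh adaptive direct search algorithm for granular and discrete variables*, SIAM J. Optim., 29 (2019), pp. 1164–1189.

[3] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[4] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[5] S. B. Stechkin, *Approximation properties of sets in normed linear spaces* (in Russian), Rev. Math. Pures Appl., 8 (1963), pp. 5–18.

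[6] L. N. Vicente, *Implicitly and densely discrete black-box optimization problems*, Preprint 08–48, Departamento de Matemática, Universidade de Coimbra, 2008. All comments and numbering above refer to this version.
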